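\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{construction}{Construction}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\nn}{{[n]}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\qmmr}{\textsc{Q-MMR}\xspace}

\title{Why the Span? The Price of Level-by-Level Optimization\\ in Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

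\begin{document}
\maketitle

\begin{abstract}
The \qmmr algorithm of \citet{li2026} evaluates a policy from off-policy data under realizability alone, and it optimizes over the function class one level at a time. Its coverage, however, is measured on the entire linear span of the class. We determine how far this can be relaxed. Suppose that the projected dynamics expand any combination of $k$ candidate errors by a factor of at most $\beta\ge1$ per step. With $n$ trajectories of length $H$, the minimax error is then $\beta^H/\sqrt n$, already for $k=1$. For algorithms that use per-level oracles \emph{of any kind} and make too few calls to enumerate the class, we show that it is $((1+1/k)\beta)^H/\sqrt n$. Both rates are exact up to polynomial factors. At $\beta=k=1$ this is an unconditional gap between polynomially many and $4^H$ samples, and on the hard instances the leading term of the \qmmr bound is optimal among such algorithms up to horizon factors. We also prove NP-hardness for explicit classes with linear-time oracles, and show that an oracle for two adjacent levels closes the gap.
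\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the return of a target policy $\pi$, given trajectories from another policy and a class $\Fcal$ that contains $Q^\pi$. The usual analysis of Fitted-Q Evaluation (FQE) also requires Bellman completeness \citep{chen2019}. Two kinds of methods do without it. Tournaments \citep{xie2021,liu2025} compare candidates in pairs, so they must enumerate the class. \qmmr \citep{li2026} reweights the data by moment matching, and needs only a linear-optimization oracle for each level $\Fcal_h$.

\qmmr is therefore usable with rich classes where tournaments are not. Its analysis leaves two questions about what this efficiency costs:
\begin{itemize}[leftmargin=*]
\item \textbf{Span versus differences.} The coverage and stability parameters of \qmmr are defined on $\mathrm{span}(\Fcal_h)$, whereas FQE and tournaments involve two functions at a time. Under completeness, \citet[Section 4.2]{li2026} regard the distinction as minor. Yet a class of $N$ functions can span $N$ dimensions. Can an oracle-efficient method work under realizability with conditions on pairs, or on a few functions at a time?
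\item \textbf{Locality.} \qmmr chooses its weights greedily, and \citet[Section 5]{li2026} ask about optimizing them across levels. How much can cross-level optimization gain, and what has to be optimized jointly?
\end{itemize}

In this paper we answer the first question and give a worst-case answer to the second. We call an algorithm \emph{local} if each of its queries to the function class concerns a single level. Our main result (Theorem~\ref{thm:lower}, Section~\ref{sec:lower}) is that if stability holds only for combinations of $k$ candidate errors, then every local algorithm loses a factor $\mathbf{1+1/k}$ \textbf{per level}, unless it reads $\Omega(N)$ bits about the class. This includes methods that optimize weights jointly across levels with unlimited computation. For $k=1$, the problem is also NP-hard for explicit classes (Theorem~\ref{thm:np}).

Section~\ref{sec:gap} shows that the factor is exact. An averaged version of FQE attains it with least-squares oracles, while $O(H^3)$ calls to an oracle for two adjacent levels remove it. In particular, for non-expansive dynamics the span can be relaxed to combinations of about $H/\log H$ functions, and no further. Table~\ref{tab:compare} gives a summary.

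\begin{table}[t]
\centering
\caption{Trajectories needed for small error $\varepsilon$ when the projected dynamics are non-expansive ($\beta=1$) on the set named in each column. We omit $1/\varepsilon^2$ and factors polynomial in $H$, $k$ and $\log N$. The exponential entries are both upper and lower bounds. In the last column, the leading term of \qmmr is polynomial as well.}
\label{tab:compare}
\medskip
\begin{tabular}{lccc}
\toprule
Access to $\Fcal$ & Single errors & $k$ errors & Span\\
\midrule
One level at a time (Theorems~\ref{thm:lower}, \ref{thm:upper}) & $4^H$ & $(1+1/k)^{2H}$ & $1$\\
Two adjacent levels, or enumeration (Theorem~\ref{thm:two}) & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Finite-horizon OPE} We use the setting of \citet{li2026}. A trajectory in a finite layered MDP is $s_0,a_0,r_0,\dots,s_H,a_H,r_H$, where $(s_0,a_0)$ is fixed and $r_0=0$. We observe $n$ i.i.d.\ trajectories from a behavior policy and estimate $J(\pi)=\EE_\pi[\sum_h r_h]$. Write $\EE_D$ for expectation under the data distribution and $f(s,\pi)=\EE_{a\sim\pi(\cdot|s)}f(s,a)$. The function class is a product $\Fcal_1\times\dots\times\Fcal_H$ with $|\Fcal_h|\le N$, and we set $\Fcal_{H+1}=\{0\}$. Rewards and functions are normalized to lie in $[-1,1]$. Every instance in this paper satisfies:

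\begin{assumption}[Realizability]
$Q_h^\pi\in\Fcal_h$ for all $h\in[H]$.
\end{assumption}

For a level-$h$ function, $\|u\|^2=\EE_D[u(s_h,a_h)^2]$. The empirical mean, inner product and norm are $\widehat\EE$, $\langle\cdot,\cdot\rangle_\nn$ and $\|\cdot\|_\nn$. The symbol $\lesssim$ hides absolute constants.

\paragraph{The \qmmr guarantee} The population weights of \qmmr start from $w_0^\star=1$. Then $w_h^\star$ is the least-norm solution of
\begin{equation}\label{eq:match}
\EE_D[w_h^\star(s_h,a_h)f(s_h,a_h)]=\EE_D[w_{h-1}^\star(s_{h-1},a_{h-1})f(s_h,\pi)]\qquad\forall f\in\Fcal_h,
\end{equation}
which is the solution in $\mathrm{span}(\Fcal_h)$. The leading term in the random-design bound of \citet{li2026} is
\begin{equation}\label{eq:leading}
\textstyle\sum_{h=0}^H\|w_h^\star\|\,\sqrt{\log(H/\delta)/n}.
\end{equation}

\paragraph{Stability on $k$ functions at a time} The size of the weights is governed by the transition operator projected onto the span. We restrict this operator to sparse combinations.

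\begin{definition}[$(k,\beta)$-stability]\label{def:stable}
For $h\in[H]$ let $\Ucal_h^{k}=\{\sum_{j=1}^kc_j(f_j-Q_h^\pi):c_j\in\RR,\ f_j\in\Fcal_h\}$, and let $\Ucal_0^k$ be the constants. An instance is \emph{$(k,\beta)$-stable} if
\begin{equation}\label{eq:stable}
\bigl|\EE_D[u(s_h,a_h)\,v(s_{h+1},\pi)]\bigr|\le\beta\,\|u\|\,\|v\|\qquad\forall\,0\le h<H,\ u\in\Ucal_h^k,\ v\in\Ucal_{h+1}^k.
\end{equation}
It is \emph{$\beta$-stable on the span} if this holds with $\mathrm{span}(\Fcal_h)$ in place of $\Ucal_h^k$ for $h\in[H]$.
\end{definition}

The condition grows stronger with $k$, and stability on the span implies it for every $k$. On-policy data are $1$-stable on the span. For linear features, stability on the span bounds the whitened feature dynamics in operator norm, a standard kind of condition for FQE \citep{wang2021,perdomo2023}. Taking $u=w_h^\star$ and $v=w_{h+1}^\star$ shows that it gives $\|w_h^\star\|\le\beta^h$. Likewise, $(k,\beta)$-stability gives this bound on the weights for every subclass spanned by the errors of $k$ candidates.

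\paragraph{Local algorithms} To avoid committing to one type of oracle, we allow all of them.

\begin{definition}[Local algorithm]\label{def:local}
Each $\Fcal_h$ is an unknown subset of a known dictionary of functions. A \emph{local algorithm of cost $b$} sees the data, has unlimited computation and randomness, and adaptively asks at most $b$ yes/no questions. Each question is an arbitrary predicate of a single class $\Fcal_h$.
\end{definition}

Levels may be revisited in any order. In our hard instances, a dictionary element has a name of $\log_2(4N)$ bits. An oracle call that returns a member of $\Fcal_h$ thus costs $\log_2(4N)$, whatever objective or constraints it uses.

\section{Construction and Lower Bounds}\label{sec:lower}

\paragraph{Construction intuition} Suppose the signal in the data shrinks by a factor $\mu$ at each level, so that the final reward is too faint to observe. With a linear class, this forces the dynamics to expand errors by $\mu$, and OPE is statistically hard \citep{wang2021}. With a nonconvex class, adjacent levels can have only one pattern in common, namely the true one. Errors at adjacent levels are then never parallel, and the angle between them cancels the expansion. The instance is stable, but solving it requires finding the common pattern.

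\begin{construction}\label{con}
Let $H\ge2$, let $\Xcal$ be a finite set, and fix $A,B\subseteq\{\pm1\}^\Xcal$, an element $z^\star\in A\cap B$, and a map $\sigma:A\to\{\pm1\}$. Fix $\epsilon\in(0,1]$, $\eta\ge0$ and $\alpha_1\ge\dots\ge\alpha_H>0$ with $\alpha_1+\eta\le1$.

\emph{Dynamics.} Each level has states $\Xcal\cup\{\bot\}$, and $s_1$ is uniform on $\Xcal$. The behavior policy always plays $\go$, which keeps the state. The target policy always plays $\stp$, which moves to $\bot$. The state $\bot$ is absorbing, and all rewards and functions vanish there.

\emph{Classes.} Let $\Fcal_h=\{f_h^z:z\in A\}$ for odd $h$ and $\Fcal_h=\{f_h^z:z\in B\}$ for even $h$, where
\begin{align*}
f_1^z(x,\go)&=\alpha_1z(x)+\eta\sigma(z), & f_1^z(x,\stp)&=\epsilon\sigma(z),\\
f_h^z(x,\go)&=\alpha_hz(x), & f_h^z(x,\stp)&=\alpha_{h-1}z(x)\qquad(h\ge2).
\end{align*}

\emph{Rewards.} The action $\stp$ pays $f_h^{z^\star}(x,\stp)$. The action $\go$ pays a random sign with mean $\eta\sigma(z^\star)$ at level $1$, a random sign with mean $\alpha_Hz^\star(x)$ at level $H$, and $0$ otherwise.
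\end{construction}

A \emph{null dataset} is generated in the same way, with fair random signs as the two rewards. Its law does not depend on $A$, $B$ or $z^\star$.

\begin{lemma}\label{lem:basic}
In Construction~\ref{con}, $Q_h^\pi=f_h^{z^\star}\in\Fcal_h$ and $J(\pi)=\epsilon\sigma(z^\star)$. The dataset is within total variation distance $\sqrt{n(\eta^2+\alpha_H^2)/2}$ of a null dataset.
\end{lemma}

\subsection{Lower Bound for Local Algorithms}\label{sec:oracle}

Take $A$ and $B$ from a family of orthonormal, mean-zero sign vectors, with $A\cap B=\{z^\star\}$. Let $\alpha_h/\alpha_{h+1}=\mu$. Write $u\in\Ucal_h^k$ and $v\in\Ucal_{h+1}^k$ as $u=\sum_zc_zf_h^z$ and $v=\sum_zc'_zf_{h+1}^z$. For $1\le h<H$, the key calculation is
\begin{equation}\label{eq:key}
\bigl|\EE_D[u(s_h,a_h)v(s_{h+1},\pi)]\bigr|
=\alpha_h^2\,|c_{z^\star}c'_{z^\star}|
\le\frac{k}{k+1}\,\alpha_h^2\,\|c\|_2\|c'\|_2
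\le\frac{k}{k+1}\,\mu\,\|u\|\,\|v\|.
\end{equation}
The three steps are justified as follows.
\begin{enumerate}[leftmargin=*]
\item Distinct sign vectors are orthogonal to each other and to constants, and only $z^\star$ occurs at both levels.
\item The coefficients $c_z$ sum to zero, and at most $k$ of them other than $c_{z^\star}$ are nonzero. By Cauchy--Schwarz, $c_{z^\star}^2\le k(\|c\|_2^2-c_{z^\star}^2)$, that is, $c_{z^\star}^2\le\frac k{k+1}\|c\|_2^2$. The same holds for $c'$.
\item By orthonormality, $\|u\|\ge\alpha_h\|c\|_2$ and $\|v\|=\alpha_{h+1}\|c'\|_2$.
\end{enumerate}
Thus $(k,\beta)$-stability allows the signal to shrink at rate $\mu=(1+1/k)\beta$. When the data are nearly null, the algorithm must learn $\sigma(z^\star)$ from its questions. Each question concerns only $A$ or only $B$, so the algorithm is a two-party protocol for a set-intersection problem. This gives our main result, proved in Appendix~\ref{app:lower}.

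\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $H\ge2$ and $k,n\ge1$, let $N\ge2$ be a power of two, and suppose $\mu:=(1+1/k)\beta\ge1$. Put
\[
W=\frac{\beta\mu^{H-1}}{\sqrt{k+1}},\qquad
\epsilon=\frac W8\min\Bigl\{\frac1{\sqrt n},\frac1{\mu^H}\Bigr\}\ \ge\ \frac1{24\sqrt k}\min\Bigl\{\frac{\mu^H}{\sqrt n},1\Bigr\}.
\]
There is a family of $(k,\beta)$-stable instances with $|\Fcal_h|=N$, all with the same transitions and policies, such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item every local algorithm of cost at most $cN$ has $|\widehat J-J(\pi)|\ge\epsilon$ with probability more than $1/4$ on some instance;
\item on every instance, Eq.~\eqref{eq:match} is solvable and $\|w_h^\star\|\le W$ for all $h\in[H]$.
\end{enumerate}
\end{theorem}

\paragraph{Number of oracle calls} The bound applies to any algorithm with $o(N/\log N)$ calls that return functions, and it uses no complexity assumption. Since $N$ is a free parameter, it covers every algorithm with $\mathrm{poly}(n,H,k,\log N)$ calls.

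\subsection{Connection to Existing Methods}

\paragraph{\qmmr} The oracle implementation of \qmmr is local. By part (ii), its leading term \eqref{eq:leading} is at most $(1+HW)\sqrt{\log(H/\delta)/n}$ on the hard family. By part (i), for $n\ge\mu^{2H}$ no efficient local algorithm can guarantee error below $W/(8\sqrt n)$. So when $W\ge1$, coverage on the span is the right parameter for such algorithms on this family, up to horizon factors. It is far from the statistical limit: at $\beta=k=1$ we have $W=2^{H-3/2}$, while Theorem~\ref{thm:two} below achieves error $O(H\sqrt{\log(HN)/n})$.

\paragraph{Jointly optimized weights} Minimizing the sum of the matching losses over all levels, as in minimax weight learning \citep{uehara2020}, couples the weights. Each best response of the discriminator still separates over levels. Such methods are local, however they choose their weights, and the lower bound applies to them. Overcoming the double-sampling obstacle discussed by \citet{li2026} would therefore not remove the gap.

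\paragraph{FQE} FQE is local as well. For $k=1$ its usual coverage parameter, $\sup_{f,f'\in\Fcal_h}|\EE_\pi[(f-f')(s_h,a_h)]|/\|f-f'\|$, is at most $\beta$ on the hard family at level $1$ and is zero afterwards. Its classical guarantee fails here only because completeness does.

\subsection{Computational Hardness for Explicit Classes}

The classes above are unstructured, so one may suspect that the gap comes from the oracle model. It persists for very simple classes. Call $\Fcal_h$ a \emph{block class} if the state-action pairs are partitioned into blocks, and a function is formed by choosing one of at most seven listed value patterns for each block independently. Linear optimization and least squares over a block class take linear time.

\begin{theorem}\label{thm:np}
Consider $(1,1)$-stable instances with two actions whose transitions, policies and block classes are given explicitly. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm with sampling access to behavior trajectories runs in time polynomial in this description and achieves $|\widehat J-J(\pi)|<1/2$ with probability $3/4$ on all of them.
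\end{theorem}

The proof (Appendix~\ref{app:np}) uses Construction~\ref{con} again. Odd levels enforce that the occurrences of each variable in a formula agree, and even levels enforce the clauses. By Theorem~\ref{thm:two}, polynomially many trajectories suffice for these instances.

\section{Understanding the Gap}\label{sec:gap}

The lower bounds raise two further questions.

\textbf{Tightness.} Is $1+1/k$ the true loss per level, and can standard oracles attain it?

\textbf{The reach of locality.} If one level at a time is too few, must an oracle search over all $H$ levels at once?

\subsection{A Matching Upper Bound}

Least squares over a convex class returns $\widehat f$ with $\|\widehat f-f\|_\nn^2\le\langle\widehat f-f,y-f\rangle_\nn$ for every $f$ in the class. Over a nonconvex class the right side must be doubled, and FQE compounds this factor over levels. Algorithm~\ref{alg} interpolates between the two cases by averaging $k$ functions. Up to scaling, its objective is the $Q$-aggregation criterion of \citet{dai2012}, restricted to uniform averages and with a particular mixing parameter.

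\begin{algorithm}[h]
\caption{$k$-averaged FQE}\label{alg}
\begin{algorithmic}[1]
\State Set $\widehat f_{H+1}=0$.
\For{$h=H$ down to $1$}
\State Form the labels $y=r_h+\widehat f_{h+1}(s_{h+1},\pi)$ and pick any $f_1,\dots,f_k\in\Fcal_h$.
\State While replacing one $f_j$ by a member of $\Fcal_h$ lowers
\[\textstyle\Psi=\sum_{1\le i\le j\le k}\langle f_i-y,\,f_j-y\rangle_\nn\]
\Statex\hspace{\algorithmicindent}by more than $k/n$, make such a replacement.
\State Set $\widehat f_h=\frac1k\sum_jf_j$.
\EndFor
\State Return $\widehat J=\widehat\EE[\widehat f_1(s_1,\pi)]$.
\end{algorithmic}
\end{algorithm}

The best replacement for $f_j$ is the least-squares fit to the labels $y-\frac12\sum_{i\ne j}(f_i-y)$, so only a regression oracle is needed.

\begin{lemma}\label{lem:agg}
Each level of Algorithm~\ref{alg} takes $O(k^2n)$ least-squares calls, and
\[
\|\widehat f_h-f\|_\nn^2\le(1+1/k)\,\langle\widehat f_h-f,\,y-f\rangle_\nn+1/n\qquad\forall f\in\Fcal_h.
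\]
\end{lemma}

\begin{theorem}\label{thm:upper}
On every $(k,\beta)$-stable instance, with $\mu=(1+1/k)\beta$, Algorithm~\ref{alg} satisfies with probability at least $1-\delta$
\[
|\widehat J-J(\pi)|\le16\sum_{h=0}^H\mu^h\,\sqrt{\frac{2k\log N+\log(2(H+1)/\delta)}n}.
\]
\end{theorem}

This matches Theorem~\ref{thm:lower}, including the base of the exponential.

\subsection{Implications of Two-Level Oracles}\label{sec:two}

A tournament avoids the loss by keeping the set of all surviving candidates at each level. That set may need $N$ bits to describe. We show that it suffices to pass on an enclosing ball.

Let $\tau=\sqrt{\log(5HN^2/\delta)/n}$ and $\tau'=13(1+\beta)\tau$. For $g\in\Fcal_{h+1}$ let $y_g=r_h+g(s_{h+1},\pi)$. Call $(f,g)\in\Fcal_h\times\Fcal_{h+1}$ \emph{consistent} if
\[
\langle f-f',\,f-y_g\rangle_\nn\le3\tau\|f-f'\|_\nn\qquad\forall f'\in\Fcal_h .
\]
Call a consistent pair \emph{admissible} if, for every consistent pair $(f',g')$,
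\begin{equation}\label{eq:lip}
\|f-f'\|_\nn\le\beta\|g-g'\|_\nn+\tau'.
\end{equation}
Given a $\|\cdot\|_\nn$-ball at level $h+1$, let $\Vcal_h$ be the set of $f$ that form an admissible pair with some $g$ in the ball. The \emph{two-level oracle} returns the member of $\Vcal_h$ farthest from a given function. It depends only on $\Fcal_h$, $\Fcal_{h+1}$ and the data.

The algorithm starts with the ball $\{0\}$ at level $H+1$ and works backwards. At level $h$ it takes any $p_1\in\Vcal_h$. For $t<T:=16H^2$, it lets $p_{t+1}$ be the member of $\Vcal_h$ farthest from $m_t=\frac1t\sum_{s\le t}p_s$, and records this distance $\ell_t$. It passes on the ball with center $m_t$ and radius $\ell_t$, for the $t$ that minimizes $\ell_t$. Finally it returns $\widehat J=\widehat\EE[f(s_1,\pi)]$ for any $f\in\Vcal_1$, or $0$ if some $\Vcal_h$ is empty.

\begin{theorem}\label{thm:two}
On every $(1,\beta)$-stable instance, this algorithm makes at most $16H^3$ two-level calls, and with probability at least $1-\delta$,
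\[
|\widehat J-J(\pi)|\lesssim(1+\beta)\sum_{h=0}^H\beta^h\,\sqrt{\frac{\log(5HN^2/\delta)}n}.
\]
Conversely, for $\beta\ge1$ and $H\ge2$, every estimator errs by at least $\frac18\min\{\beta^H/\sqrt n,1\}$ with probability at least $3/8$ on some instance with $N=2$ that is $\beta$-stable on the span.
\end{theorem}

The upper bound rests on the fact behind the extension theorem of \citet{kirszbraun1934}: a $\beta$-Lipschitz map between Hilbert spaces enlarges the enclosing radius of a set by at most $\beta$, even if the set is not convex. The farthest-point iteration is that of \citet{badoiu2003}. The converse is the amplification argument of \citet{wang2021}, included for comparison.

\begin{corollary}\label{cor}
For $(k,1)$-stable instances and $\varepsilon\le1/(24\sqrt k)$, consider achieving error below $\varepsilon$ with probability $3/4$. With two-level oracles, $O(H^2\log(HN)/\varepsilon^2)$ trajectories suffice. For local algorithms that make $\mathrm{poly}(n,H,k,\log N)$ calls, and $N$ large enough, the number needed is between
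\[
\frac{(1+1/k)^{2H}}{576\,k\,\varepsilon^2}\qquad\text{and}\qquad O\Bigl(\frac{H^2k\log(HN)\,(1+1/k)^{2H}}{\varepsilon^2}\Bigr).
\]
For $k\le H$, the dependence on $H$ is polynomial if and only if $k=\Omega(H/\log H)$.
\end{corollary}

\section{Limitations and Future Work}

Our bounds match up to factors polynomial in $H$, $k$ and $\log N$, and our upper bounds are not dimension-free. The results concern the worst case. They do not exclude large gains from optimizing weights across levels on particular instances.

In the hard instances, the behavior policy never plays the target action. We do not know the price of locality under an additional overlap or concentrability assumption. We also prove NP-hardness only for $k=1$, and without the exact base of the exponential. Explicit classes that exhibit the full trade-off in $k$ remain to be found.

\appendix

\section{Other Related Works}

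\paragraph{Statistical lower bounds} \citet{wang2021}, \citet{foster2022} and \citet{jia2024} show that realizability with feature coverage or concentrability does not give polynomial sample complexity. Their bounds hold regardless of computation. Our instances at $\beta=1$ are statistically easy. The shrinking signal in Construction~\ref{con} comes from \citet{wang2021}, and the new ingredient is the use of alternating nonconvex classes to make it compatible with stability. For linear classes, the setting of \citet{perdomo2023} and \citet{amortila2026}, Definition~\ref{def:stable} does not depend on $k$ and our gap does not arise.

\paragraph{Tournaments} Building test functions from the candidates themselves is the idea of \citet{xie2021}, developed for OPE by \citet{liu2025} and \citet{vdl2026}. The consistency test in Section~\ref{sec:two} is of this type. The contribution of Theorem~\ref{thm:two} is that two levels and $\mathrm{poly}(H)$ calls suffice.

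\paragraph{Computational lower bounds} \citet{dann2018} show that a particular exploration algorithm cannot be implemented efficiently with standard oracles. \citet{kane2022,kane2023} reduce satisfiability to RL with linear optimal values, and \citet{golowich2024} separate exploration from regression under a cryptographic assumption. These results concern exploration or control, whereas ours concern evaluating one policy from a fixed dataset. Using communication complexity to handle all types of query at once is standard in combinatorial auctions \citep{nisan2006}.

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:basic}}

The action $\stp$ pays $f_h^{z^\star}(x,\stp)$ and nothing afterwards, so this is its Q-value. For $h<H$, the Q-value of $\go$ is its mean reward plus $f_{h+1}^{z^\star}(x,\stp)=\alpha_hz^\star(x)$. For $h=H$ it is the mean reward $\alpha_Hz^\star(x)$. Hence $Q_h^\pi=f_h^{z^\star}$ and $J(\pi)=\epsilon\sigma(z^\star)$.

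The KL divergence of a random sign with mean $t$ from a fair sign is at most the $\chi^2$ divergence, which is $t^2$. The dataset therefore has KL divergence at most $n(\eta^2+\alpha_H^2)$ from a null dataset. Pinsker's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the lower bound for unique disjointness \citep{ks1992,razborov1992}. Alice holds $S\subseteq[m]$ and Bob holds $T\subseteq[m]$, with the promise $|S\cap T|\le1$. Every public-coin protocol that decides whether $S\cap T=\emptyset$ with error at most $1/3$ exchanges $\Omega(m)$ bits.

\paragraph{Step 1: the family} Let $m=N/2$ and $\Xcal=\{0,1\}^{\log_2(4N)}$. The $4N-1$ functions $x\mapsto(-1)^{\langle i,x\rangle}$ with $i\ne0$ are orthonormal and have mean zero. Choose disjoint sets $Z_+$ and $Z_-$ of $3m$ of them each, and let $\sigma=\pm1$ on $Z_\pm$. The dictionary at level $h$ is $\{f_h^z:z\in Z_+\cup Z_-\}$. Set
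\[
\eta=\alpha_H=\tfrac18\min\{n^{-1/2},\mu^{-H}\},\qquad\alpha_h=\mu^{H-h}\alpha_H,\qquad\epsilon=W\alpha_H=\frac{\beta\alpha_1}{\sqrt{k+1}}.
\]
Since $W=\mu^Hk/(k+1)^{3/2}$ lies in $[\mu^H/(3\sqrt k),\,\mu^H]$, the stated lower bound on $\epsilon$ holds, and $\alpha_1,\eta,\epsilon\le1/8$. The family consists of the instances of Construction~\ref{con} with $A,B\subseteq Z_+\cup Z_-$, $|A|=|B|=N$ and $|A\cap B|=1$. By Lemma~\ref{lem:basic}, each dataset is within $1/8$ of a null dataset.

\paragraph{Step 2: stability} For $1\le h<H$, Eq.~\eqref{eq:key} gives Eq.~\eqref{eq:stable}. For $h=0$, write $v\in\Ucal_1^k$ as $\sum_zc_zf_1^z$ with at most $k+1$ nonzero coefficients. Then
\[
|\EE_D[v(s_1,\pi)]|=\epsilon\Bigl|\sum_zc_z\sigma(z)\Bigr|\le\epsilon\sqrt{k+1}\,\|c\|_2=\beta\alpha_1\|c\|_2\le\beta\|v\|.
\]

\paragraph{Step 3: the \qmmr weights} Let $\lambda=\epsilon/(\alpha_1^2+N\eta^2)$. We claim that on the support of the data,
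\[
w_1^\star=\lambda\sum_{z\in A}\sigma(z)f_1^z,\qquad w_h^\star=\frac{\lambda\alpha_1^2\sigma(z^\star)}{\alpha_h}\,z^\star\quad(h\ge2).
\]
These functions lie in the respective spans, so it suffices to verify Eq.~\eqref{eq:match}. At level $1$ we have $\EE_D[f_1^zf_1^{z'}]=\alpha_1^2\mathbf 1\{z=z'\}+\eta^2\sigma(z)\sigma(z')$. This gives $\EE_D[w_1^\star f_1^z]=\epsilon\sigma(z)$, as required. For $h\ge2$ and $f=f_h^z$, both sides of Eq.~\eqref{eq:match} equal $\lambda\alpha_1^2\sigma(z^\star)\mathbf 1\{z=z^\star\}$.

It follows that $\|w_1^\star\|^2=\lambda N\epsilon\le\epsilon^2/\eta^2=W^2$. Since $\lambda\alpha_1^2\le\epsilon$, we also have $\|w_h^\star\|\le\epsilon/\alpha_H=W$ for $h\ge2$. This proves (ii).

\paragraph{Step 4: the reduction} Suppose a local algorithm of cost $b$ has error below $\epsilon$ with probability at least $3/4$ on every instance in the family. Run on a null dataset, it outputs $\widehat J$ with sign $\sigma(z^\star)$ with probability at least $5/8$. On classes outside the family, we halt it after $b$ questions and output a fixed sign if it has not produced one.

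Given $(S,T)$, Alice pads $S$ to a set $S'$ of size $m$ using $\{m+1,\dots,2m\}$. Bob pads $T$ to a set $T'$ of size $m$ using $\{2m+1,\dots,3m\}$. The intersection is unchanged. Fix also two disjoint $m$-subsets $S_0,T_0$ of $[3m]$.

With public coins the players independently draw a uniform sign $\omega$, uniform bijections $\varphi_\pm:[3m]\to Z_\pm$, a null dataset, and the randomness of the algorithm. They set
\[
A=\varphi_\omega(S')\cup\varphi_{-\omega}(S_0),\qquad B=\varphi_\omega(T')\cup\varphi_{-\omega}(T_0).
\]
Both simulate the algorithm. Alice answers the questions about odd levels and Bob those about even levels, using at most $b$ bits in total. They accept if the sign of $\widehat J$ equals $\omega$.

If $|S\cap T|=1$, then $(A,B)$ defines an instance of the family with $\sigma(z^\star)=\omega$, so they accept with probability at least $5/8$. If $S\cap T=\emptyset$, then for either value of $\omega$, the restrictions of $(A,B)$ to $Z_+$ and to $Z_-$ are independent uniform pairs of disjoint $m$-subsets. The simulation is then independent of $\omega$, and they accept with probability exactly $1/2$.

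A constant number of repetitions therefore solves unique disjointness with error at most $1/3$. Hence $b=\Omega(m)=\Omega(N)$, which proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}

By \citet{vv1986} and the parsimonious reduction to 3-CNF, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one. Fix such a formula and a variable $j$. We show how an OPE algorithm would recover the value of $j$.

\paragraph{The instance} Let $\Xcal$ have one point for each occurrence of a variable in a clause. Add equally many extra points, assigned to variable $j$ and to no clause. Put $M=|\Xcal|$.

Let $A$ consist of the sign vectors that are constant on the points of each variable, and let $\sigma(z)$ be the sign given to $j$. Let $B$ consist of the sign vectors whose entries on each clause, read as truth values of its variables, satisfy that clause. The extra points are unconstrained in $B$. Then $A\cap B=\{z^\star\}$, where $z^\star$ encodes the satisfying assignment. Apply Construction~\ref{con} with
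\[
H=2M^2+1,\qquad\epsilon=1/2,\qquad\eta=0,\qquad\alpha_h=(1-1/(2M))^{h-1}.
\]
The odd levels are block classes with one block per variable; the level-$1$ $\stp$ pairs join the block of $j$. The even levels have one block per clause and one per extra point. All classes can be written down in polynomial time, and $N\le2^M$.

\paragraph{Stability} Take $z\in A$ and $z'\in B$, both different from $z^\star$. Let $E$ and $E'$ be the sets on which they differ from $z^\star$. Since $z\ne z'$, we have $E\ne E'$, and so
\[
|E\cap E'|\le\max\{|E|,|E'|\}-1\le(1-1/M)\max\{|E|,|E'|\}.
\]
Also $|E\cap E'|\le\min\{|E|,|E'|\}$. The cosine of the angle between $z-z^\star$ and $z'-z^\star$ is therefore
\[
\frac{|E\cap E'|}{\sqrt{|E||E'|}}\le\sqrt{1-1/M}\le1-\frac1{2M}=\frac{\alpha_{h+1}}{\alpha_h}.
\]
For $h\ge1$, the ratio $|\EE_D[u(s_h,a_h)v(s_{h+1},\pi)]|/(\|u\|\|v\|)$ is this cosine times $\alpha_h/\alpha_{h+1}$, so it is at most $1$.

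For $h=0$, take $v=f_1^z-f_1^{z^\star}$. If $\sigma(z)=\sigma(z^\star)$, then $\EE_D[v(s_1,\pi)]=0$. Otherwise it has absolute value $1$, while $z$ and $z^\star$ differ on at least half of $\Xcal$, so $\|v\|\ge\sqrt2$. The instance is thus $(1,1)$-stable.

\paragraph{Simulation} We have $\alpha_H\le e^{-M}$. By Lemma~\ref{lem:basic}, any polynomial number of trajectories is within $1/8$ of a null dataset for large $M$. Null datasets can be sampled without knowing $z^\star$. Run on one, the OPE algorithm returns the sign $\sigma(z^\star)$ with probability at least $5/8$. Majority votes over repeated runs, for each $j$, recover the assignment. \qed

\section{Proofs for Section~\ref{sec:gap}}

We use Bernstein's inequality in the following form. If $|X|\le b$ and $\tau=\sqrt{L/n}$, then with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:bern}
\widehat\EE X\le\EE X+\tau\sqrt{2\EE X^2}+b\tau^2 .
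\end{equation}
We also use that $x^2\le px+q$ with $p,q\ge0$ implies $x\le p+\sqrt q$.

Let $\xi_h=r_h+Q_{h+1}^\pi(s_{h+1},\pi)-Q_h^\pi(s_h,a_h)$, which has mean zero given $(s_h,a_h)$. Suppose $u\in\Ucal_h^k$ and $v=g-Q_{h+1}^\pi\in\Ucal_{h+1}^k$, where $v=0$ if $h=H$. With $y_g=r_h+g(s_{h+1},\pi)$, we have $y_g-Q_h^\pi=\xi_h+v(s_{h+1},\pi)$. Stability then gives
\begin{equation}\label{eq:mean}
\EE_D[u\cdot(y_g-Q_h^\pi)]\le\beta\|u\|\|v\|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:agg}}

All norms and inner products here are empirical. Let $e_j=f_j-y$ and $\bar e=\frac1k\sum_je_j$. Since $|e_j|\le3$,
\[
\Psi=\tfrac12\bigl(k^2\|\bar e\|^2+\textstyle\sum_j\|e_j\|^2\bigr)\in[0,9k^2].
\]
There are thus at most $9kn$ replacements, and each search for one takes at most $k$ calls.

The terms of $\Psi$ that involve $e_j$ sum to $\|e_j\|^2+\langle e_j,k\bar e-e_j\rangle=k\langle e_j,\bar e\rangle$. Fix $f\in\Fcal_h$ and let $e=f-y$. At termination, replacing $f_j$ by $f$ gains at most $k/n$, so
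\[
k\langle e_j,\bar e\rangle\le\|e\|^2+\langle e,k\bar e-e_j\rangle+k/n.
\]
Averaging over $j$ gives $k\|\bar e\|^2\le\|e\|^2+(k-1)\langle e,\bar e\rangle+k/n$. Substitute $\bar e=e+u$ with $u=\widehat f_h-f$. The terms in $\|e\|^2$ cancel, leaving $k\|u\|^2\le-(k+1)\langle u,e\rangle+k/n$. Divide by $k$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $L=\log(2(H+1)N^{2k}/\delta)\ge1$ and $\tau=\sqrt{L/n}$. Let $f$ and $g$ be averages of $k$ members of $\Fcal_h$ and $\Fcal_{h+1}$, respectively. Put $u=f-Q_h^\pi$, $v=g-Q_{h+1}^\pi$ and
\[
X=u\cdot\bigl((1+1/k)(y_g-Q_h^\pi)-u\bigr).
\]
Then $|X|\le8|u|\le16$, and $\EE_DX\le\mu\|u\|\|v\|-\|u\|^2$ by Eq.~\eqref{eq:mean}.

Apply Eq.~\eqref{eq:bern} to all of these variables, of which there are at most $HN^{2k}$. Apply Hoeffding's inequality to get $|(\widehat\EE-\EE_D)f(s_1,\pi)|\le\sqrt2\tau$ for the at most $N^k$ averages at level $1$. All these bounds hold together with probability at least $1-\delta$.

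Now take $u_h=\widehat f_h-Q_h^\pi$. For the pair $(\widehat f_h,\widehat f_{h+1})$, Lemma~\ref{lem:agg} with comparator $Q_h^\pi$ says that $\widehat\EE X\ge-1/n\ge-\tau^2$. Hence
\[
\|u_h\|^2\le\bigl(\mu\|u_{h+1}\|+8\sqrt2\,\tau\bigr)\|u_h\|+17\tau^2,
\]
which gives $\|u_h\|\le\mu\|u_{h+1}\|+16\tau$. Since $u_{H+1}=0$, we obtain $\|u_1\|\le16\tau\sum_{h=0}^{H-1}\mu^h$. Stability at $h=0$ gives
\[
|\widehat J-J(\pi)|\le\sqrt2\tau+\beta\|u_1\|\le16\tau\textstyle\sum_{h=0}^H\mu^h,
\]
as claimed. \qed

\subsection{Proofs of Theorem~\ref{thm:two} and Corollary~\ref{cor}}

\paragraph{Step 1: concentration} Here $\tau$ is as in Section~\ref{sec:two}. With probability at least $1-\delta$, the following hold for all $h\in[H]$, $f\in\Fcal_h$ and $g\in\Fcal_{h+1}$, where $u=f-Q_h^\pi$ and $v=g-Q_{h+1}^\pi$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\langle u,\xi_h\rangle_\nn\le3\tau\|u\|_\nn$;
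\item $\langle u,y_g-Q_h^\pi\rangle_\nn\le\|u\|(\beta\|v\|+5\tau)+6\tau^2$;
\item $\|u\|\le\|u\|_\nn+5\tau$;
\item $|(\widehat\EE-\EE_D)f(s_1,\pi)|\le\sqrt2\tau$ when $h=1$.
\end{enumerate}
Item (a) is Hoeffding's inequality conditional on the level-$h$ state-action pairs, as $\xi_h$ then ranges over an interval of length $4$. Item (b) follows from Eqs.~\eqref{eq:bern} and \eqref{eq:mean}, using $|u\cdot(y_g-Q_h^\pi)|\le3|u|\le6$. For (c), Eq.~\eqref{eq:bern} with $X=-u^2$ gives $\|u\|^2\le2\sqrt2\tau\|u\|+\|u\|_\nn^2+4\tau^2$. Item (d) is Hoeffding's inequality. There are at most $5HN^2$ one-sided events in total. Assume from now on that all of them hold.

\paragraph{Step 2: the true pair is admissible} By (a), $(Q_h^\pi,Q_{h+1}^\pi)$ is consistent. Let $(f,g)$ be any consistent pair. Write $x=\|u\|_\nn$ and $p=\beta(\|v\|_\nn+5\tau)+5\tau$. Using consistency with $f'=Q_h^\pi$, then (b) and (c),
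\[
x^2=\langle u,f-y_g\rangle_\nn+\langle u,y_g-Q_h^\pi\rangle_\nn\le3\tau x+(x+5\tau)p+6\tau^2\le(x+5\tau)(p+3\tau).
\]
Since $x^2\ge(x+5\tau)(x-5\tau)$, we get $x\le p+8\tau\le\beta\|v\|_\nn+\tau'$. This is Eq.~\eqref{eq:lip} for the true pair. The ball chosen at level $h$ contains $\Vcal_h$, so backward induction gives $Q_h^\pi\in\Vcal_h$ for every $h$.

\paragraph{Step 3: the radii} Let $R_h=\min_t\ell_t$ be the radius passed on from level $h$, with $R_{H+1}=0$. For each $p_t$, choose $g_t$ in the level-$(h+1)$ ball such that $(p_t,g_t)$ is admissible. Define the variances
\[
V_p=\frac1T\sum_{t=1}^T\|p_t-m_T\|_\nn^2=\frac1{2T^2}\sum_{s,t}\|p_s-p_t\|_\nn^2,\qquad V_g=\frac1{2T^2}\sum_{s,t}\|g_s-g_t\|_\nn^2 .
\]
The $g_t$ lie in a ball of radius $R_{h+1}$, so $V_g\le R_{h+1}^2$. Eq.~\eqref{eq:lip} and Minkowski's inequality give $\sqrt{V_p}\le\beta R_{h+1}+\tau'$.

On the other hand, adding $p_{t+1}$ raises the sum of squared distances to the running mean by $\frac t{t+1}\ell_t^2$. Since $\sum_{t\le T}1/t\le2\sqrt T$,
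\[
V_p=\frac1T\sum_{t=1}^{T-1}\frac t{t+1}\ell_t^2\ge\frac{T-2\sqrt T}T\,R_h^2=\Bigl(1-\frac1{2H}\Bigr)R_h^2 .
\]
Therefore $R_h\le(1-\frac1{2H})^{-1/2}(\beta R_{h+1}+\tau')$. As $(1-\frac1{2H})^H\ge\frac12$, we obtain $R_1\le\sqrt2\,\tau'\sum_{h=0}^{H-1}\beta^h$.

The returned $f$ and $Q_1^\pi$ both lie in the last ball. By (c), (d) and stability at $h=0$,
\[
|\widehat J-J(\pi)|\le\sqrt2\tau+\beta(2R_1+5\tau)\lesssim(1+\beta)\,\tau\textstyle\sum_{h=0}^H\beta^h .
\]

\paragraph{Step 4: the converse} Use Construction~\ref{con} with $|\Xcal|=1$, $A=B=\{\pm1\}$, $\sigma(z)=z$, $\eta=0$, and
\[
\alpha_H=\tfrac18\min\{n^{-1/2},\beta^{-H}\},\qquad\alpha_h=\beta^{H-h}\alpha_H,\qquad\epsilon=\beta\alpha_1 .
\]
Each span is one-dimensional, and Eq.~\eqref{eq:stable} holds on it with equality. The choices $z^\star=\pm1$ have the same classes and returns $\pm\epsilon$. By Lemma~\ref{lem:basic}, their datasets are within total variation distance $1/4$. Any estimator thus errs by at least $\epsilon$ with probability at least $3/8$ on one of them. This completes the proof of Theorem~\ref{thm:two}.

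Corollary~\ref{cor} follows by setting $\beta=1$ and $\delta=1/4$ in Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:two}, and using $\frac1{2k}\le\log(1+1/k)\le\frac1k$. \qed

\end{document}
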